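# The Cost of Dimension for Multiplicative and ReLU Networks on Bandlimited Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative networks have been reported to approximate bandlimited functions and Sobolev-Type balls with a better dependence on the input dimension $d$ than ReLU networks. That comparison is between upper bounds. We ask what the dependence on $d$ really is. Consider functions on $[0,1]^d$ with spectrum in $[-M,M]^d$, an $L_2$ error $\epsilon$, and $d\ge\epsilon^{-2}$. We prove that ReLU networks with $L$ hidden layers need $\epsilon^{-2}L((M\sqrt d)^{1/L}-1)$ neurons, up to absolute constants, and that this many suffice. If also $M^2d\ge\epsilon^{-13}$, the exact order for multiplicative networks is $\epsilon^{-2}\log(Md)$, the same as for deep ReLU networks. The lower bounds allow arbitrary weights. They follow from a direct-sum theorem: approximating an explicit sum of $m$ cosines to constant relative error costs $m$ times as much as approximating one. We also show that the Sobolev-Type ball shrinks exponentially with $d$, and we identify the rate.

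## 1 Introduction

Several successful deep learning architectures multiply hidden units by one another, among them self-attention (Vaswani et al., 2017) and hypernetworks (Ha et al., 2017). One way to measure the value of this operation is to count the neurons needed to approximate a class of functions with it and without it.

Classes defined through the Fourier transform suit this purpose in high dimension. A function with an integrable Fourier transform is an average of cosines, and sampling $\mathcal O(\epsilon^{-2})$ of them gives $L_2$ error $\epsilon$ in any dimension (Pisier, 1981; Barron, 1993). Montanelli et al. (2021) applied this to bandlimited functions, building one ReLU subnetwork for each cosine. Ben-Shaul, Galanti and Dekel (2023) used smaller, multiplicative subnetworks, and extended both results to a Sobolev-Type ball. For the Fourier kernel, their bounds are linear in $d$ with multiplications and quadratic in $d$ with ReLUs. Bresler and Nagaraj (2020) followed the same plan with sawtooth functions. On the unit cube, their theorem gives $\mathcal O(\epsilon^{-2}L(Md)^{1/L})$ ReLU neurons in $L$ hidden layers.

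Each of these bounds is the number of cosines times the cost of one cosine. A deep network might do better by sharing work among the cosines, and the available lower bounds do not settle whether it can. Those of Telgarsky (2016), Bresler and Nagaraj (2020), Liao and Ming (2023) and Liao et al. (2025) count oscillations along a line, so they see the cost of one cosine. Ma and Yang (2026) obtain rates for spectral Barron classes in terms of nonzero parameters, optimal up to logarithms for bounded weights and polylogarithmic depth. The closest precedent for a product bound is the theorem of Baur and Strassen (1983) that $x_1^N+\dots+x_m^N$ needs $\Omega(m\log N)$ multiplications. It concerns exact computation and does not apply to $L_2$ approximation.

In this paper we show that, in high dimension, sharing saves at most a constant factor. For ReLU networks this determines the number of neurons jointly in the error, the band, the dimension and the depth. For multiplicative networks it determines the number of neurons when $Md$ is polynomially large in $1/\epsilon$, and there they have no advantage. For the Sobolev-Type ball, we show that the zero network already suffices when $d$ exceeds a multiple of $\log(1/\epsilon)$. Our upper bounds adapt known constructions. The lower bounds and the result on the ball are the new contributions. Table 1 gives a summary.

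| Space | Model | # neurons | Hidden layers | Reference |
|---|---|---|---|---|
| Bandlimited | ReLU | $\mathcal O(\epsilon^{-2}(Md)^2)$ | $\mathcal O((Md)^2)$ | Montanelli et al. (2021) |
| Bandlimited | ReLU | $\mathcal O(\epsilon^{-2}L(Md)^{1/L})$ | $L$ | Bresler and Nagaraj (2020) |
| Bandlimited | ReLU | $\Theta(\epsilon^{-2}L((M\sqrt d)^{1/L}-1))$ | $L$ | Theorem 2 |
| Bandlimited | Multiplicative | $\mathcal O(\epsilon^{-2}Md)$ | $\mathcal O(Md)$ | Ben-Shaul et al. (2023) |
| Bandlimited, $M^2d\ge\epsilon^{-13}$ | Multiplicative | $\Theta(\epsilon^{-2}\log(Md))$ | $\Theta(\log(Md))$ | Theorem 3 |
| $\mathcal B_{2r,2}$ | Multiplicative | $\mathcal O(d\epsilon^{-2-1/r})$ | $\mathcal O(d\epsilon^{-1/r})$ | Ben-Shaul et al. (2023) |
| $\mathcal B_{2r,2}$, $d>\max\{2r,16\log\frac2\epsilon\}$ | Either | $0$ | $0$ | Theorem 4 |

*Table 1: Network sizes for $L_2$ error $\epsilon$. The bandlimited rows are for the Fourier kernel and $d\ge\epsilon^{-2}$.*

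## 2 Problem Setup

We measure errors in $L_2(B)$, where $B=[0,1]^d$. The letters $c$ and $C$, with or without indices, denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and also for the volume of a set.

### 2.1 Target Function Spaces

**Bandlimited functions.** For $M\ge1$, let $\mathcal U_M$ be the set of real-valued functions on $B$ of the form
$$f(x)=\int_{[-M,M]^d}F(\omega)e^{i\omega\cdot x}\,d\omega,\qquad F\in L_2,\quad C_F:=\|F\|_{L_1}\le1 .$$
This is the class in Theorem 3 of Ben-Shaul et al. (2023) for the kernel $e^{it}$, normalized by the constant $C_F$ that appears there. We put
$$N=M\sqrt d,\qquad \Psi_L(N)=L(N^{1/L}-1)=\int_1^Nz^{1/L-1}\,dz .$$
The number $N$ is the largest length of a frequency in the band. As $L$ grows, $\Psi_L(N)$ decreases from $N-1$ to $\Psi_\infty(N)=\log N$.

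**Sobolev-Type balls.** Write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. For $r\in\mathbb N$, the ball of Ben-Shaul et al. (2023) is, in this normalization,
$$\mathcal B_{2r,2}=\Big\{f\in L_2(\mathbb R^d)\text{ real-valued}:\ \int|\hat f|\le1,\ \int|2\pi\xi|^{2r}|\hat f|^2\le1\Big\}.$$

### 2.2 Neural Network Architectures

A network has input $y_0=x$, hidden layers $y_\ell\in\mathbb R^{p_\ell}$ for $1\le\ell\le L$, and a scalar output $y_{L+1}$. Its number of neurons is $G=p_1+\dots+p_L$. All weights are arbitrary real numbers.

**Definition 1 (ReLU network).** The hidden neurons are $y_{\ell,j}=(\langle w_{\ell,j},y_{\ell-1}\rangle+b_{\ell,j})_+$, and the output is an affine function of $y_L$.

**Definition 2 (Multiplicative network; Ben-Shaul et al., 2023).** Every neuron, including the output, has the form
$$y_{\ell,j}=\langle w_{\ell,j},y_{\ell-1}\rangle+a_{\ell,j}\,y_{\ell-1,j_1}y_{\ell-1,j_2}+b_{\ell,j},$$
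where $j_1$ and $j_2$ may depend on the neuron.

Let $G^{\rm ReLU}_L(\epsilon)$ be the least $G$ such that every $f\in\mathcal U_M$ is within $\epsilon$ of a ReLU network with at most $L$ hidden layers and at most $G$ neurons. Define $G^{\rm mult}_L(\epsilon)$ in the same way. The value is $\infty$ if no $G$ works, and $L=\infty$ means that the depth is unrestricted.

## 3 Representation Power in High Dimension

We first exhibit one function that is hard for both architectures. We then deduce the cost of the bandlimited class, and finally turn to the Sobolev-Type ball. Theorems 1–3 are proved in Appendix B.

**Approximation of sums of cosines.** Let $m\le d$ be a power of two, and fix an $m\times m$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal rows. Choose $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Let $w_j\in\mathbb R^d$ equal the $(j,i)$ entry of the matrix on block $i$, and zero outside the blocks. Set
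$$f_m(x)=\frac1m\sum_{j=1}^m\cos(Mw_j\cdot x).$$

**Theorem 1.** *Let $m\ge256$ be a power of two, $M\ge1$ and $d\ge C_0m$, where $C_0$ is a sufficiently large absolute constant. Suppose that $\|g-f_m\|_{L_2(B)}\le1/(1100\sqrt m)$.*

*(a) If $g$ is a ReLU network with at most $L$ hidden layers, then it has at least $c\,m\,\Psi_L(N)$ neurons. This holds even if every neuron and the output may read all earlier layers.*

*(b) If $g$ is a multiplicative network, then each of its first $\max\{1,\lfloor\log_2(cN/m^3)\rfloor\}$ layers is a hidden layer with at least $m/200$ neurons.*

For large $m$, the permitted error is far larger than any one term of $f_m$, so the terms cannot be examined one at a time. The choice of frequencies also matters, as Example 1 in Appendix A shows.

Part (a) has two steps. We first show that if $g$ is close to $f_m$, then a typical linear region of $g$ is thin, at the scale of one oscillation, in at least $cm$ directions. We then show that a layer of width $p$ can shrink that many directions only by a factor $1+Cp/m$ each. Part (b) rests on a bottleneck principle: no function of a few polynomials of low degree is close to $f_m$.

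**Approximation of bandlimited functions.** Theorem 1 matches the sampling constructions. Below, $\epsilon_0>0$ is an absolute constant.

**Theorem 2.** *For all $0<\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$, $M\ge1$ and $1\le L\le\infty$,*
$$G^{\rm ReLU}_L(\epsilon)\asymp\epsilon^{-2}\,\Psi_L(M\sqrt d).$$

The cost is therefore of order $\epsilon^{-2}Md^{1/2}$ with one hidden layer, $\epsilon^{-2}M^{1/2}d^{1/4}$ with two, and $\epsilon^{-2}\log(Md)$ with unrestricted depth. Depth beyond $\log(Md)$ gains only a constant factor.

**Theorem 3.** *For all $0<\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$ and $M\ge1$,*
$$c\,\epsilon^{-2}\log(2+\epsilon^6N)\le G^{\rm mult}_\infty(\epsilon)\le C\epsilon^{-2}\log N .$$
*The upper bound is attained with $\mathcal O(\log N)$ layers. If $L<c\log(2+\epsilon^6N)$, then $G_L^{\rm mult}(\epsilon)=\infty$.*

The two sides always agree to within a factor $C\log(1/\epsilon)$. Suppose now that $M^2d\ge\epsilon^{-13}$ as well. Then $\epsilon^6N\ge N^{1/13}$, and we obtain
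$$G^{\rm mult}_\infty(\epsilon)\asymp G^{\rm ReLU}_\infty(\epsilon)\asymp\epsilon^{-2}\log(Md),\qquad G^{\rm ReLU}_L(\epsilon)\le C\,G^{\rm mult}_L(\epsilon)\ \text{ for every }L .$$
For the last inequality, a finite right side forces $L\ge c\log N$, and then $\Psi_L(N)\le N^{1/L}\log N\le C\log N$. In this range, replacing ReLUs by multiplications saves at most a constant factor at any depth.

**Approximation of smooth functions.** The ball $\mathcal B_{2r,2}$ limits both the size and the total energy of a function. An uncertainty principle then prevents the energy from concentrating on the unit cube. Let $E_n\phi$ be the restriction to $[0,1]^n$ of the inverse Fourier transform of $\phi:\mathbb R^n\to\mathbb C$. Define
$$\kappa_p=\|E_1\|_{L_p(\mathbb R)\to L_2([0,1])},\qquad\kappa=\inf_{1\le p\le2}\kappa_p .$$

**Theorem 4.** *We have $0.86<\kappa\le(16/27)^{1/8}<0.94$. Let $\rho_d=\sup\{\|f\|_{L_2(B)}:f\in\mathcal B_{2r,2}\}$. Then $\rho_d\le2\kappa^d$ for $d>2r$, and $\lim_{d\to\infty}\rho_d^{1/d}=\kappa$ for every fixed $r$.*

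*Proof.* The sharp Hausdorff–Young inequality (Babenko, 1961; Beckner, 1975) states that $\|\hat\phi\|_{L_4(\mathbb R)}\le(16/27)^{1/8}\|\phi\|_{L_{4/3}(\mathbb R)}$. This bounds $\kappa_{4/3}$. The function $e^{-\pi i\xi}\mathbf 1_{[-1/2,1/2]}$ has norm one in every $L_p$, so
$$\kappa\ge\int_{-1/2}^{1/2}\frac{\sin\pi x}{\pi x}\,dx\ge1-\frac{\pi^2}{72}>0.86 .$$

For $p\le2$, Minkowski's integral inequality, applied one variable at a time, gives $\|E_d\|_{L_p\to L_2}\le\kappa_p^d$. Let $f\in\mathcal B_{2r,2}$. The restriction of $\hat f$ to $\{|2\pi\xi|>1\}$ has norm at most one in $L_1$ and $L_2$, hence in every $L_p$ between them. It therefore contributes at most $\kappa^d$ to $\|f\|_{L_2(B)}$. The Euclidean unit ball has volume at most $2^d$, so by Cauchy–Schwarz the remainder contributes at most
$$\int_{|2\pi\xi|\le1}|\hat f|\le\Big(\int_{|2\pi\xi|\le1}|2\pi\xi|^{-2r}d\xi\Big)^{1/2}\le\Big(\frac{d\,\pi^{-d}}{d-2r}\Big)^{1/2}\le0.86^d .$$
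Thus $\rho_d\le2\kappa^d$.

For the lower bound we use the tensor power trick. To each compactly supported simple function $\phi$ on some $\mathbb R^n$ with $E_n\phi\ne0$, assign the point
$$v(\phi)=\frac1n\Big(\log\frac{\|\phi\|_1}{\|E_n\phi\|_2},\ \log\frac{\|\phi\|_2}{\|E_n\phi\|_2}\Big)\in[0,\infty)^2 .$$
Tensor products realize all rational convex combinations, so the closure $\mathcal V$ of these points is convex. Let $\beta=\inf_{\mathcal V}\max\{v_1,v_2\}$. Separating $\mathcal V$ from $\{v_1<\beta,\ v_2<\beta\}$ gives $\theta\in[0,1]$ such that
$$\|E_n\phi\|_2\le e^{-\beta n}\|\phi\|_1^{1-\theta}\|\phi\|_2^{\theta}$$
for all compactly supported simple $\phi$. If $|\phi|$ takes a single nonzero value, the right side is $e^{-\beta n}\|\phi\|_p$, where $1/p=1-\theta/2$.

If $\phi$ is univariate and $|\phi|$ takes $a$ nonzero values, then $\phi^{\otimes n}$ splits into at most $(n+1)^a$ disjoint pieces of this kind. Hence $\|E_1\phi\|_2^n\le(n+1)^ae^{-\beta n}\|\phi\|_p^n$. Letting $n\to\infty$ and using density gives $\kappa\le\kappa_p\le e^{-\beta}$.

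For any $\delta>0$, there is therefore a $\phi$ on some $\mathbb R^n$ with $\|\phi\|_1,\|\phi\|_2\le1$ and $\|E_n\phi\|_2\ge(\kappa e^{-\delta})^n$. Form a function on $\mathbb R^d$ as the tensor product of $\lfloor d/n\rfloor$ copies of $\phi$ and fewer than $n$ copies of $\mathbf 1_{[0,1]}$. It is supported in $\{|2\pi\xi|\le K\sqrt d\}$, with $K\ge1$ independent of $d$. After division by $(K\sqrt d)^r$, the real and imaginary parts of its inverse transform lie in $\mathcal B_{2r,2}$. One of them carries at least half of the norm on $B$. Hence $\liminf\rho_d^{1/d}\ge\kappa e^{-\delta}$. ∎

In particular, the zero function approximates the whole ball to error $\epsilon$ once $d>\max\{2r,16\log(2/\epsilon)\}$. For fixed $r$, the exact threshold is $d=(1+o(1))\log(1/\epsilon)/\log(1/\kappa)$ as $\epsilon\to0$. The factors $d$ and $d^2$ in the earlier bounds for this ball thus matter only where $d=\mathcal O(\log(1/\epsilon))$.

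## 4 Conclusions

Earlier constructions approximate a bandlimited function by sampling cosines and computing each one separately. We have shown that this strategy is optimal in high dimension, for ReLU networks of every depth and for multiplicative networks. Both architectures then need on the order of $\epsilon^{-2}\log(Md)$ neurons. The Sobolev-Type ball cannot separate them in high dimension either, because it shrinks to zero.

Our results are sharp only for $d\ge\epsilon^{-2}$, and do not exclude an advantage for multiplication in low dimension. The multiplicative bounds leave a gap of up to $\log(1/\epsilon)$ when $M^2d<\epsilon^{-13}$. The logarithmic factor in Theorem 3 also relies on the layered form of Definition 2. We do not know whether it persists with skip connections, or when both kinds of gate are available.

## Appendix A: Examples

**Example 1.** Orthogonal cosines of high frequency can share almost all of their work. Let $m$ be a power of two, let $M\ge4\pi m$ be a multiple of $2\pi$, and put $z=e^{-2\pi ix_1}$. Then
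$$\frac1m\sum_{j=0}^{m-1}\cos((M-2\pi j)x_1)=\operatorname{Re}\Big[e^{iMx_1}\prod_{a=0}^{\log_2m-1}\frac{1+z^{2^a}}2\Big].$$
The terms on the left are orthogonal, and each has frequency at least $M/2$. The right side takes $\mathcal O(\log m)$ multiplications once $z$ and $e^{iMx_1}$ are known. Computing these to accuracy $c\epsilon/m$, as in Section B.5, gives a multiplicative network with error $\epsilon$ and only $\mathcal O(\log(M/\epsilon))$ neurons. Theorem 1 must therefore use the fact that the frequencies of $f_m$ point in many different directions.

## Appendix B: Proofs

### B.1 Restriction to a small cube

A typical chord of $B$ in direction $w_j$ is too short to contain $N$ oscillations. We use segments whose direction depends on the starting point.

**Lemma 1.** *Let $b\ge10^6$ and $0<\lambda\le10^{-4}\sqrt b$. The uniform distribution on $[0,1]^b$ equals $0.9\mu+0.1\mu'$. Here $\mu'$ is a probability measure, and $\mu$ is a mixture of uniform distributions on segments along which the sum of the coordinates increases by exactly $\lambda$.*

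*Proof.* For $0\le\tau\le1/2$, the map $\Gamma_\tau(x)_i=x_i+\tau x_i(1-x_i)$ is a diffeomorphism of the cube. It increases the coordinate sum by $\tau W(x)$, where $W(x)=\sum_ix_i(1-x_i)$. Let $\mathcal E$ be the set where
$$|W(x)-b/6|\le b/600\quad\text{and}\quad\sum_i(1-2x_i)\ge-10\sqrt b .$$
The two sums have variances $b/180$ and $b/3$, so Chebyshev's inequality gives $|\mathcal E|\ge0.99$. Let $\mu$ be the law of $\Gamma_\tau(x)$, where $x$ is uniform on $\mathcal E$ and then $\tau$ is uniform on $[0,\lambda/W(x)]$. This is a mixture of the required kind.

Always $\tau\le\tau_0:=6\lambda/(0.99b)\le7\cdot10^{-4}b^{-1/2}$. For $x\in\mathcal E$ and $\tau\le\tau_0$, the logarithm of the Jacobian of $\Gamma_\tau$ is
$$\sum_i\log(1+\tau(1-2x_i))\ge-10\tau\sqrt b-\tau^2b\ge-0.01 .$$
The conditional density of $\tau$ is at most $1.01b/(6\lambda)$. So $\mu$ has density at most $|\mathcal E|^{-1}\cdot\frac{1.01b}{6\lambda}\cdot\tau_0e^{0.01}<1/0.9$. ∎

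Until the end of Section B.4 we assume the hypotheses of Theorem 1.

**Lemma 2.** *There are an integer $n$ with $m/2<n\le m$ and an affine map $\iota$ from $Q=[0,1]^n$ into $B$ such that $\varphi=m\,f_m\circ\iota$ and $\tilde g=m\,g\circ\iota$ satisfy*
$$\|\varphi-\tilde g\|_{L_2(Q)}\le\sqrt m/720. \tag{1}$$
*Moreover, $\varphi=\sum_{j=1}^m\varphi_j$ with $\varphi_j(t)=\cos(\Lambda u_j\cdot t+\theta_j)$, where:*

1. *$\Lambda\ge10^{-5}N$;*
2. *$\sum_ju_ju_j^\top=I$ and $|u_j|^2=n/m$;*
3. *each vector $\Lambda(u_j+u_l)$, and each $\Lambda(u_j-u_l)$ with $j\ne l$, lies in $2\pi\mathbb Z^n$ and has a coordinate of modulus $2\Lambda/\sqrt m$.*

*Proof.* Let $b=\lfloor d/m\rfloor$ and $q=\lfloor10^{-4}M\sqrt b/(2\pi)\rfloor$. For large $C_0$ we have $b\ge10^6$ and $q\ge1$. Apply Lemma 1 with $\lambda=2\pi q/M$ independently in each block.

This generates a uniform point of $B$ in two stages. First, each block receives a segment with probability $0.9$ and a fixed point otherwise, and the coordinates outside the blocks are fixed. Second, a uniform point is drawn on each segment.

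By Markov's inequality, the first stage gives at most $m/2$ segments with probability at most $1/5$. It gives a conditional mean squared error above $2\|g-f_m\|_{L_2(B)}^2$ with probability at most $1/2$. Fix an outcome that avoids both events, and let $\iota$ parametrize the product of its $n$ segments. Then (1) holds, since $\sqrt2/1100<1/720$.

The frequencies of $\varphi$ are $2\pi qh_j$, where $h_j$ is row $j$ of the Hadamard matrix restricted to the $n$ selected columns. Put $u_j=h_j/\sqrt m$ and $\Lambda=2\pi q\sqrt m$. Property 1 follows from the choice of $q$, and property 2 from the orthogonality of the columns. Two distinct rows agree in exactly $m/2$ places. On $n>m/2$ columns they therefore agree somewhere and differ somewhere, which gives property 3. ∎

By property 3, the $\varphi_j$ are orthogonal in $L_2(Q)$ with squared norm $1/2$. Define
$$T=\sum_j\varphi_j\,u_ju_j^\top=-\Lambda^{-2}\nabla^2\varphi .$$
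Then $-I\preceq T\preceq I$ and $\int_Q\operatorname{tr}T^2=\frac12\sum_j|u_j|^4\ge m/8$. If $0\preceq A\preceq I$ and $X=I-A$, then
$$\operatorname{tr}(ATAT)=\operatorname{tr}T^2-2\operatorname{tr}(XT^2)+|X^{1/2}TX^{1/2}|^2 .$$
Hence every measurable matrix field with $0\preceq A\preceq I$ satisfies
$$\int_Q\operatorname{tr}(ATAT)\ge\frac m8-2\int_Q\operatorname{tr}(I-A). \tag{2}$$

### B.2 A dimension-free inequality on polytopes

**Lemma 3.** *(a) If $\sum_ib_ib_i^\top\preceq I$, then $|\sum_i\alpha_ib_i^{\otimes k}|^2\le\sum_i\alpha_i^2$ for all real $\alpha_i$ and all $k\ge1$.*

*(b) Let $A=(I+V^\top V)^{-1}$ and $V=V_1+V_2$, where $V_2$ has rows $v_i$. Then $\operatorname{tr}(I-A)\le\operatorname{rank}V_1+\sum_i\min\{1,|v_i|^2\}$.*

*Proof.* (a) The Gram matrix of the $b_i$ lies between $0$ and $I$. By the Schur product theorem, so do its entrywise powers, and these are the Gram matrices of the $b_i^{\otimes k}$.

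(b) Moving a row with $|v_i|\ge1$ from $V_2$ to $V_1$ raises the rank by at most one, so we may assume that all $|v_i|<1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V$, and let $k=\operatorname{rank}V_1$. Then
$$\operatorname{tr}(I-A)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\le k+\sum_{j>k}\sigma_j^2\le k+|V_2|^2,$$
by the Eckart–Young theorem. ∎

The next lemma is the main analytic step. Its matrix $H$ is a regularized Hessian of the logarithmic barrier, as in the Dikin walk of Mangoubi and Vishnoi (2023). The bound on the first derivatives of $H$ is a form of the strong self-concordance of Laddha et al. (2020). Here we use $H$ to build a test function.

**Lemma 4.** *Let $P=\{t:s_i(t)>0\text{ for all }i\}$ be a bounded polytope in $\mathbb R^n$, where the finitely many $s_i$ are affine with gradients $a_i$. Let $H_0\succeq I$ be a constant matrix, and put*
$$H=H_0+\sum_i\frac{a_ia_i^\top}{\Lambda^2s_i^2},\qquad A=H^{-1}.$$
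*Then every smooth function $\phi$ on $\mathbb R^n$ satisfies*
$$\Big|\int_P\operatorname{tr}(ATA\,\nabla^2\phi)\Big|\le45\Lambda^2\sqrt{m|P|}\;\|\phi\|_{L_2(P)} .$$

*Proof.* Let $S$ be a smooth symmetric matrix field with compact support in $P$. Integration by parts gives
$$\int\operatorname{tr}(S\nabla^2\phi)=\int\phi\sum_{i,j}\partial_{ij}S_{ij},\qquad\int\Big(\sum_{i,j}\partial_{ij}S_{ij}\Big)^2=\int\sum_{i,j,k,l}\partial_{kl}S_{ij}\,\partial_{ij}S_{kl}. \tag{3}$$
The last integrand is the trace of the square of the linear map $X\mapsto\sum_{k,l}X_{kl}\partial_{kl}S$.

Fix $t_0\in P$ and let $R=A(t_0)^{1/2}$. Replacing $S$ by $\bar S(y)=R^{-1}S(t_0+Ry)R^{-1}$ conjugates this linear map by $X\mapsto RXR$, so the trace is unchanged. By Cauchy–Schwarz, the last integrand in (3), at $t_0$, is at most $\sum_{k,l}|\partial_{kl}\bar S(0)|^2$.

We first estimate this sum for $S=ATA$, and add a cutoff afterwards. We have $\bar S=\bar A\bar T\bar A$, where $\bar A=\bar H^{-1}$ and
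$$\bar H(y)=RH_0R+\sum_i\frac{b_ib_i^\top}{(1+\Lambda b_i\cdot y)^2},\qquad\bar T(y)=\sum_j\cos(\Lambda v_j\cdot y+\theta_j')\,v_jv_j^\top .$$
Here $b_i=Ra_i/(\Lambda s_i(t_0))$ and $v_j=Ru_j$. Since $\bar H(0)=I$, we have $\sum_ib_ib_i^\top\preceq I$. Also $\sum_jv_jv_j^\top=R^2\preceq I$.

Let subscripts on barred matrices denote derivatives at $y=0$. Lemma 3(a) gives, at $y=0$,
$$|\bar T|^2\le m,\qquad\sum_k|\bar T_k|^2\le\Lambda^2m,\qquad\sum_{k,l}|\bar T_{kl}|^2\le\Lambda^4m .$$
Next, $\bar H_k=-2\Lambda\sum_ib_{ik}b_ib_i^\top$ and $\bar H_{kl}=6\Lambda^2\sum_ib_{ik}b_{il}b_ib_i^\top$. For any vector $z$, Lemma 3(a) with $\alpha_i=b_i\cdot z$ gives
$$\sum_k|\bar H_kz|^2\le4\Lambda^2|z|^2,\qquad\sum_{k,l}|\bar H_{kl}z|^2\le36\Lambda^4|z|^2 .$$
We have $\bar A_k=-\bar H_k$ and $\bar A_{kl}=\bar H_k\bar H_l+\bar H_l\bar H_k-\bar H_{kl}$. Applying the last bounds column by column gives, for any matrix $X$,
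$$\sum_k|\bar A_kX|^2\le(2\Lambda)^2|X|^2,\qquad\sum_{k,l}|\bar A_{kl}X|^2\le(14\Lambda^2)^2|X|^2 .$$
By symmetry, the same bounds hold for multiplication on the right. Now
$$\bar S_{kl}=(\bar A_{kl}\bar T+\bar T\bar A_{kl})+(\bar A_k\bar T\bar A_l+\bar A_l\bar T\bar A_k)+(\bar A_k\bar T_l+\bar A_l\bar T_k+\bar T_k\bar A_l+\bar T_l\bar A_k)+\bar T_{kl},$$
and therefore
$$\Big(\sum_{k,l}|\bar S_{kl}|^2\Big)^{1/2}\le(28+8+8+1)\Lambda^2\sqrt m=45\Lambda^2\sqrt m. \tag{4}$$
The same estimates bound $\bar S(0)$ and the $\bar S_k$ uniformly in $t_0$.

Finally, take a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. For $0<\delta<1$, the function $\chi_\delta=\prod_i\zeta(\delta\log s_i)$ has compact support in $P$, and it tends to one pointwise as $\delta\to0$. In the variable $y$,
$$\log s_i=\log s_i(t_0)+\log(1+\Lambda b_i\cdot y),\qquad|b_i|\le1 .$$
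So the first two $y$-derivatives of $\chi_\delta$ at $y=0$ tend to zero uniformly in $t_0$. Thus (4) holds for $S=\chi_\delta ATA$ up to a uniform error $o(1)$. Apply (3) and Cauchy–Schwarz to this field and let $\delta\to0$. Since $ATA$ is bounded, dominated convergence completes the proof. ∎

### B.3 Proof of Theorem 1(a)

The function $\tilde g$ is a ReLU network on $Q$ with the same widths as $g$. We allow connections to all earlier layers, so we may add empty layers until there are exactly $L$.

Let $\mathcal P_0=\{(0,1)^n\}$. On each cell of $\mathcal P_{\ell-1}$, the pre-activations of layer $\ell$ are affine. The zero sets of the nonconstant ones cut that cell into open polytopes, and these form $\mathcal P_\ell$. Each $\mathcal P_\ell$ partitions $Q$ up to a null set. Each cell of $\mathcal P_L$ is defined by at most $G+2n$ nonconstant affine functions $s_i$, which up to sign depend only on its parent in $\mathcal P_{L-1}$.

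**Step 1: there are many thin directions.** Define $A$ on each cell of $\mathcal P_L$ as in Lemma 4, with $H_0=I$. On such a cell $\tilde g$ is affine, so $\nabla^2(\varphi-\tilde g)=-\Lambda^2T$. Sum Lemma 4 over the cells, and use Cauchy–Schwarz and (1):
$$\int_Q\operatorname{tr}(ATAT)\le45\sqrt m\,\|\varphi-\tilde g\|_{L_2(Q)}\le m/16 .$$
By (2),
$$\int_Q\operatorname{tr}(I-A)\ge m/32. \tag{5}$$

**Step 2: passing to the parent cells.** Fix $\delta>0$. For $P\in\mathcal P_{L-1}$, let $X$ be uniform on $P$, with covariance matrix $\Sigma$. Let $\nu(P)$ be the number of eigenvalues of $\Sigma$ below $\delta^2$, and let $\Pi$ project onto the span of the other eigenvectors.

Almost everywhere on $P$ we have $A=(I+V^\top V)^{-1}$, where $V$ has rows $a_i/(\Lambda s_i)$. Lemma 3(b) with $V_2=V\Pi$ gives
$$\operatorname{tr}(I-A)\le\nu(P)+\sum_i\min\Big\{1,\frac{|\Pi a_i|^2}{\Lambda^2s_i^2}\Big\}.$$
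The variable $s_i(X)$ is log-concave, with standard deviation at least $\delta|\Pi a_i|$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Since $\int_{\mathbb R}\min\{1,\alpha^2/s^2\}\,ds=4\alpha$ for $\alpha\geq 0$, each term of the sum has mean at most $4/(\delta\Lambda)$. Hence
$$\int_Q\operatorname{tr}(I-A)\le\sum_{P\in\mathcal P_{L-1}}|P|\,\nu(P)+\frac{4(G+2n)}{\delta\Lambda}. \tag{6}$$

**Step 3: few parent cells are thin in many directions.** Put $k=m/256$. On a $k$-dimensional affine space, $p$ affine functions have at most $\sum_{i\le k}\binom pi$ strict sign patterns. This sum is at most $(1+ep/k)^k$: use $(ep/k)^k$ if $p\ge k$, and $2^p\le(1+p/k)^k$ otherwise. Multiplying over layers, as in Raghu et al. (2017), shows that any such space meets at most $\mathcal R^k$ cells of $\mathcal P_{L-1}$, where
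$$\mathcal R=\prod_{\ell<L}(1+ep_\ell/k).$$

For a set $J$ of $k$ coordinates, consider the plane through $t$ on which only those coordinates vary. Let $v_J(t)$ be the $k$-dimensional volume of its intersection with the cell of $\mathcal P_{L-1}$ containing $t$. Integrating $1/v_J$ over such a plane counts the cells that it meets. By Fubini's theorem,
$$\int_Qv_J^{-1}\le\mathcal R^k. \tag{7}$$

Fix $P$, with $X$ and $\Sigma$ as above. Then $\mathbb E\log v_J(X)$ is the conditional differential entropy of $X_J$ given $X_{J^c}$. This is at most the entropy of the residual in the linear regression of $X_J$ on $X_{J^c}$, and the residual has covariance $((\Sigma^{-1})_{JJ})^{-1}$. Gaussians maximize entropy for a given covariance, so Jensen's inequality yields
$$\mathbb E\,v_J(X)^{-1}\ge(2\pi e)^{-k/2}\det\big((\Sigma^{-1})_{JJ}\big)^{1/2}.$$
The sum over $J$ of these determinants is the $k$th elementary symmetric function of the eigenvalues of $\Sigma^{-1}$. If $\nu(P)\ge k$, it is at least $\delta^{-2k}$, and so the sum of their square roots is at least $\delta^{-k}$. Summing (7) over the $\binom nk\le(256e)^k$ sets $J$ gives
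$$\sum_{P:\,\nu(P)\ge k}|P|\le\big(256e\sqrt{2\pi e}\;\delta\mathcal R\big)^k .$$
Choose $\delta=c/\mathcal R$ so that the base of this power is $1/256$. Then
$$\sum_P|P|\,\nu(P)\le k+n/256\le m/128 .$$

**Step 4: conclusion.** By (5) and (6), we now have $\Lambda\le C(1+G/m)\mathcal R$. Use $\Lambda\ge10^{-5}N$, and apply the arithmetic–geometric mean inequality to the $L$ factors of $(1+G/m)\mathcal R$. This gives
$$N\le C_1\Big(1+\frac{C_2G}{mL}\Big)^L,\qquad\text{that is,}\qquad G\ge\frac m{C_2}\Psi_L(N/C_1).$$
The constant $C_1\ge1$ does not depend on $C_0$, so we may assume $N\ge2C_1$. The function $\Psi_L$ is concave and vanishes at $1$. Hence $\Psi_L(N/C_1)\ge\Psi_L(N)/(2C_1)$. ∎

### B.4 Proof of Theorem 1(b)

**Lemma 5.** *Let $\Phi:\mathbb R^n\to\mathbb R^p$ be a polynomial map of degree at most $D$, where $D\ge1$. For every smooth $h:\mathbb R^p\to\mathbb R$,*
$$\|\varphi-h\circ\Phi\|^2_{L_2(Q)}\ge\frac{n-p}2-\frac{Cm^4D}\Lambda .$$

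*Proof.* Compose $h$ with a smooth $1$-Lipschitz function that is the identity on $[-m,m]$ and is bounded by $2m$. Since $|\varphi|\le m$, this does not increase the error. So we may assume that $U=h\circ\Phi$ satisfies $|U|\le2m$.

Let $k\le\min\{p,n\}$ be the maximal rank of the Jacobian of $\Phi$, and let $J$ consist of $k$ of its rows that are independent somewhere. Outside the null set $\{\det JJ^\top=0\}$, put $\Pi=I-J^\top(JJ^\top)^{-1}J$, with $\Pi=I$ if $k=0$. This is an orthogonal projection with trace $n-k$, and $\Pi\nabla U=0$. Its entries are ratios of polynomials of degree at most $2mD$, with a common denominator. Define
$$\alpha_j=u_j^\top\Pi u_j\in[0,1],\qquad\psi=\sum_j\alpha_j\varphi_j .$$
By property 2 of Lemma 2, $\sum_j\alpha_j=n-k$.

We use one elementary estimate. Let $\beta$ be a ratio of polynomials of degree at most $4mD$, with $|\beta|\le1$ wherever it is defined. On almost every line parallel to a coordinate axis, $\beta$ is a bounded rational function of one variable. There it has only removable singularities and at most $8mD$ intervals of monotonicity. Integrating by parts on these lines gives, for smooth $v$,
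$$\Big|\int_Q\beta\,\partial_iv\Big|\le CmD\,\|v\|_{L_\infty(Q)}. \tag{8}$$

First take $v=U\sin(\Lambda u_j\cdot t+\theta_j)$. Since $\Pi\nabla U=0$, we have $(\Pi u_j)\cdot\nabla v=\Lambda U\alpha_j\varphi_j$. Apply (8) with $\beta=(\Pi u_j)_i$, and sum over $i$ and $j$:
$$|\langle U,\psi\rangle|\le Cm^4D/\Lambda .$$

Next, by property 3, $\varphi_j\varphi_l-\frac12\mathbf 1_{j=l}$ is a sum of at most two terms $\partial_iv$ with $\|v\|_\infty\le\sqrt m/\Lambda$. Apply (8) with $\beta=\alpha_j$ and with $\beta=\alpha_j\alpha_l$, and sum over $j$ and $l$. Since $\alpha_j^2\le\alpha_j$, we get
$$\langle\varphi,\psi\rangle\ge\frac{n-k}2-\frac{Cm^4D}\Lambda,\qquad\|\psi\|^2\le\frac{n-k}2+\frac{Cm^4D}\Lambda .$$
The lemma follows from $\|\varphi-U\|^2\ge2\langle\varphi-U,\psi\rangle-\|\psi\|^2$. ∎

Let $g$ be a multiplicative network. After composition with $\iota$, its layer $\ell$ is a polynomial map of degree at most $2^\ell$, and $\tilde g$ is a polynomial in that layer. Suppose that $2^\ell\le cN/m^3$, with $c$ small. If $p_\ell\le m/4$, then Lemma 5 gives $\|\varphi-\tilde g\|^2\ge m/8-m/16$, contrary to (1). So every such layer has more than $m/4$ neurons, and none of them is the output layer.

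It remains to treat the first layer without any assumption on $N/m^3$. Each of its neurons depends on at most three linear forms in $t$. Hence $\tilde g(t)=h(Wt)$, where $h$ is a polynomial and $W$ has $3p_1$ rows. Apply Lemma 4 to $\phi=\varphi-\tilde g$ on $P=(0,1)^n$, with the affine functions $t_i$ and $1-t_i$ and with $H_0=I+\tau W^\top W$.

We have $WA^2W^\top\preceq WAW^\top\preceq\tau^{-1}I$ and $\nabla^2\tilde g=W^\top(\nabla^2h)W$. So $\int_Q\operatorname{tr}(ATA\nabla^2\tilde g)\to0$ as $\tau\to\infty$, and the derivation of (5) gives $\int_Q\operatorname{tr}(I-A)\ge m/32-o(1)$. On the other hand, Lemma 3(b) gives
$$\int_Q\operatorname{tr}(I-A)\le3p_1+2n\int_0^1\min\{1,(\Lambda s)^{-2}\}\,ds\le3p_1+\frac{4m}\Lambda .$$
For large $C_0$ we have $\Lambda\ge256$, and so $p_1\ge m/192$. This exceeds one, so the first layer is hidden. ∎

### B.5 Proofs of Theorems 2 and 3

**Lower bounds.** Let $m$ be the largest power of two not exceeding $c\epsilon^{-2}$. Choose $c\le1$ so small that $C_0m\le\epsilon^{-2}\le d$ and $2\epsilon\le1/(1100\sqrt m)$. Then choose $\epsilon_0$ so that $m\ge256$.

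The function $f_m$ is a uniform limit on $B$ of members of $\mathcal U_M$. To see this, replace its spectral point masses at $\pm Mw_j$ by uniform masses on small, symmetrically placed cubes inside $[-M,M]^d$. Any network size that achieves error $\epsilon$ on $\mathcal U_M$ therefore achieves error $2\epsilon$ on $f_m$. Since $m\asymp\epsilon^{-2}$ and $N/m^3\ge\epsilon^6N$, Theorem 1 gives all the lower bounds, including the one on depth.

For the upper bounds, let $f\in\mathcal U_M$ be nonzero and draw $\omega$ with density $|F|/C_F$. Then
$$f(x)=C_F\,\mathbb E\cos z(x),\qquad z(x)=\omega\cdot(x-x_0)+\theta(\omega),$$
where $x_0$ is the center of $B$ and $|\theta(\omega)|\le\pi$. For every $\omega$ we have $|z|\le Md+\pi$ on $B$ and $\int_Bz^2\le N^2/12+\pi^2$.

**Upper bound for ReLU networks.** We follow the sawtooth construction of Telgarsky (2016) and Bresler and Nagaraj (2020). We add a random window, which replaces the range $Md$ of $z$ by its typical size $N$.

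For an even integer $b$, let $Z_b(y)=\operatorname{dist}(by,2\mathbb Z)$ on $[0,1]$, and $Z_b=0$ elsewhere. Then $Z_b\circ Z_{b'}=Z_{bb'}$. Both $Z_b$ and $(Z_b-\tau)_+$, for $\tau\in[0,1]$, are linear combinations of at most $2b$ ReLUs.

Put $\ell=\min\{L,\lceil\log N\rceil\}$. Let $b$ be the least even integer with $b\ge N^{1/\ell}$, and let $K=b^\ell\ge N$. Since $N\ge e$, considering the cases $L\le\log N$ and $L>\log N$ shows that $\ell b\le C\Psi_L(N)$.

For $y\in[0,1]$ we have $1-\cos\pi y=\pi^2\int_0^1\cos(\pi\tau)(y-\tau)_+\,d\tau$. Consequently, for every real $z$,
$$1-\cos z=\pi^2\sum_{k\in\mathbb Z}\int_0^1\cos(\pi\tau)\Big(Z_K\Big(\frac z{\pi K}-k\Big)-\tau\Big)_+d\tau .$$
Independently of $\omega$, draw $k$ with probability $\mu_k$ proportional to $1/(1+k^2)$, and draw $\tau$ uniformly. Let
$$Y(x)=\frac{\pi^2\cos(\pi\tau)}{\mu_k}\Big(Z_K\Big(\frac{z(x)}{\pi K}-k\Big)-\tau\Big)_+ .$$
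This is a ReLU network with $\ell$ hidden layers and at most $2\ell b$ neurons, and $f=C_F(1-\mathbb EY)$. It vanishes unless $k<z(x)/(\pi K)<k+1$. Hence
$$\mathbb E\|Y\|^2_{L_2(B)}\le C\,\mathbb E\int_B\big(1+z^2/K^2\big)\le C .$$
The average of $\lceil C\epsilon^{-2}\rceil$ independent copies of $Y$ is therefore within $\epsilon$ of $\mathbb EY$ for some outcome. The resulting network has $\mathcal O(\epsilon^{-2}\Psi_L(N))$ neurons.

**Upper bound for multiplicative networks.** Sampling $\lceil4\epsilon^{-2}\rceil$ frequencies gives an average of functions $C_F\cos z(x)$ within $\epsilon/2$ of $f$. We compute each cosine by the double-angle formula.

Choose an integer $a$ with $2^a\ge Md+\pi$. The first layer computes $y=z/2^a$, and the second computes $1-y^2/2=\cos(2\arcsin(y/2))$. Each of the next $a$ layers applies $y\mapsto2y^2-1$. The result is $\cos(2^{a+1}\arcsin(z/2^{a+1}))$. Since $|\arcsin v-v|\le|v|^3$ on $[-1,1]$, it differs from $\cos z$ by at most $(Md+\pi)^3/4^{a+1}$.

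This error is at most $\epsilon/2$ for some $a=\mathcal O(\log(Md/\epsilon))$, which is $\mathcal O(\log N)$ because $d\ge\epsilon^{-2}$. Running the subnetworks in parallel gives $\mathcal O(\log N)$ layers and $\mathcal O(\epsilon^{-2}\log N)$ neurons. ∎
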